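\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\KK}{\mathbb K}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\title{Sampling real and complex Coulomb gases with $\beta\le 2$\\
in quasi-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the $n$ eigenvalues of a complex Gaussian matrix can be
sampled, to $m$ bits and within total variation distance $2^{-m}$, in
$n\cdot\poly(m+\log n)$ bit operations. The matrix is never generated.
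The same bound holds for the logarithmic Coulomb gas on the line or in the
plane, for every fixed rational inverse temperature $0<\beta\le2$ and
every fixed, efficiently computable $C^2$ potential with power growth and
polynomially bounded second derivatives. No convexity or symmetry is
assumed. For a gas on $N$ given sites with $L$-bit integer coordinates,
the potential may be any function bounded by $2^L$, and the cost is
$N\cdot\poly(L)$ for an error $2^{-L}$.

The algorithm moves one root of a polynomial at a time. As long as this
polynomial is well-conditioned, piecewise approximation of low degree
makes each move cost $\poly(L)$. We keep it well-conditioned by greedy
exchanges of roots, and we prove that these exchanges do not slow down
the convergence.
\end{abstract}

\section{Introduction}

Let $\KK$ be $\RR$ or $\CC$. The Coulomb gas, or log-gas, with $n$
particles, inverse temperature $\beta$ and potential $Q$ is the law on
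$\KK^n$ with density proportional to
\begin{equation}\label{eq:gas}
  \prod_{j<k}|z_j-z_k|^\beta\ \prod_{j=1}^n e^{-\beta nQ(z_j)} .
\end{equation}
For $\KK=\CC$, $\beta=2$ and $Q(z)=|z|^2/2$, this is the Ginibre
ensemble: the law of the eigenvalues of an $n\times n$ matrix with
independent complex Gaussian entries of variance $1/n$ \cite{Gin}. For
$\KK=\RR$ and $\beta=1,2$, it is the eigenvalue law of the orthogonal and
unitary invariant ensembles. A sample has only $n$ points, and we ask
whether it can be drawn in time quasi-linear in $n$.

For the roots of a polynomial with independent Gaussian coefficients, the
analogous question has a positive answer. Moroz \cite{Mor,Mor2} finds all
the roots of a well-conditioned polynomial in quasi-linear time, by
replacing it with a piecewise polynomial whose degree is logarithmic in
the condition number. He suggests that a version of this method, for a
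condition number with Gaussian weight, could suit characteristic
polynomials of random matrices \cite[Section~5.1]{Mor}. A fast root
finder does not suffice for sampling, however. The coefficients of the
characteristic polynomial are not independent, and the matrix already has
$n^2$ entries.

A first family of samplers uses matrix models. Diagonalizing a Ginibre
matrix takes about $n^\omega$ operations, where $\omega\ge 2$ is the
exponent of matrix multiplication \cite{BGKS}. On the line, classical
potentials have tridiagonal models with independent entries \cite{DE}. For
polynomial potentials the entries become dependent, and they are drawn
with a Markov chain in \cite{GBV}.

A second family treats the case $\beta=2$ as a determinantal process. The
sequential algorithm of \cite{HKPV} was specialized to invariant ensembles
in \cite{ONT} and to the Ginibre process in \cite{DM}. For $n$ points among
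$N$ sites, Anari, Liu and Vuong \cite{ALV} sample a general determinantal
process in $\widetilde O(Nn^{\omega-1})$ operations.

A third family moves the particles. Continuous dynamics are used in
practice \cite{CF}, and an optimal Poincar\'e inequality is known for the
Ginibre gas \cite{Cha}. The Gibbs sampler, which redraws one random
particle from its conditional law, converges in $\widetilde O(n)$ steps
when $\beta\le 2$. This follows from the theory of log-concave polynomials
\cite{ALOV,BH,CGM}, which Zhang \cite{Zha} recently applied to the Gaussian
$\beta$-ensemble. The difficulty is the cost of a step: the particle may
land anywhere, and each move changes the conditional law everywhere. For
random spanning trees, a dynamic data structure makes the steps cheap
\cite{ALOVV}. We provide such a structure for Coulomb gases.

\subsubsection*{Contribution}

Throughout, $\beta\in(0,2]$ is a fixed rational number. We count bit
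operations in the worst case, on a random access machine with fair random
bits.

We call $Q:\KK\to\RR$ \emph{admissible} if it is of class $C^2$, if $k$
bits of its value at a $k$-bit dyadic point can be computed in $\poly(k)$
bit operations, and if there are constants $a,A>0$ such that
\[
  Q(z)\ge|z|^a\ \text{ for }|z|\ge A,\qquad
  \|\nabla^2Q(z)\|\le A(1+|z|)^A\ \text{ for all }z .
\]

\begin{theorem}\label{thm:cont}
Fix $\KK\in\{\RR,\CC\}$, a rational $\beta\in(0,2]$ and an admissible
$Q$. There is an algorithm that, given $n,m\ge1$, returns $n$ points in
$n\cdot\poly(m+\log n)$ bit operations. Their law is within total
variation distance $2^{-m}$ of the law of a sample of \eqref{eq:gas} whose
coordinates are rounded down to multiples of $2^{-m}$.
\end{theorem}

To our knowledge, no quasi-linear bound was known even for the Ginibre
ensemble. The theorem concerns sampling, and says nothing about the
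eigenvalues of a given matrix. The polynomial factor depends on $\beta$
and $Q$, and its degree is large.

On a finite set, the potential needs no regularity at all. Let $L\ge2$ be
an integer and let $B=\{j+ik: 0\le j,k<2^L\}\subset\mathbb Z[i]$. A
\emph{discrete instance} consists of a set $X\subset B$ of $N$
\emph{sites}, an integer $1\le n<N$, and a function
$V:X\to[-2^L,2^L]$ whose values can be read to $k$ bits in $\poly(k+L)$
bit operations. A \emph{configuration} is a set $S$ of $n$ sites. Its
elements are \emph{particles}, and the other sites are \emph{holes}. We set
\[
  E(S)=\sum_{\{s,t\}\subset S}\log|s-t|-\sum_{s\in S}V(s),\qquad
  \pi(S)=\frac{e^{\beta E(S)}}{\sum_T e^{\beta E(T)}} .
\]

\begin{definition}\label{def:kappa}
Let $p_S(z)=\prod_{s\in S}(z-s)$. The \emph{weighted condition number} of
the configuration $S$ is
\[
  \kappa(S)=\frac{\max_{x\in X\setminus S}|p_S(x)|e^{-V(x)}}
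                 {\min_{s\in S}|p_S'(s)|e^{-V(s)}} .
\]
\end{definition}

Like the condition numbers of \cite{Mor}, it compares a norm of the
polynomial with its derivative at the roots.

\begin{theorem}\label{thm:disc}
For every discrete instance, each of the following tasks can be done in
$N\cdot\poly(L)$ bit operations:
\begin{enumerate}
\item[(a)] computing deterministically a configuration $S$ with
  $\kappa(S)\le e^{18L}$;
\item[(b)] for a fixed rational $\beta\in(0,2]$, sampling a configuration
  whose law is within total variation distance $2^{-L}$ of $\pi$.
\end{enumerate}
\end{theorem}

The method rests on one observation (Lemma~\ref{lem:quotient}): if $S$ and
$T$ are both well-conditioned, then $p_T/p_S$ is bounded above and below
away from its zeros and poles. This holds however many roots have moved.
On a square far from the moved roots, the whole change of the conditional
law is therefore described by a polynomial of small degree. A quadrature
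rule for this degree, with few nodes, then stays valid until a root moves
near the square. Each move forces us to recompute only $\poly(L)$ rules.

The Gibbs sampler does not start at equilibrium, and we have no guarantee
that it remains well-conditioned. We enforce this. A \emph{swap} replaces
a particle $s$ with a hole $x$, and its \emph{gain} is $E(S-s+x)-E(S)$.
After every random move we perform greedy swaps, for as long as their gain
is large. Algorithm~\ref{alg} summarizes the method. There, $u_S(x)$ is the
logarithm of $|p_S(x)|e^{-V(x)}$ at a hole and of $|p'_S(x)|e^{-V(x)}$ at a
particle, and
\begin{equation}\label{eq:K}
  \tau_0=\text{the least power of two}\ge 4/\beta,\qquad K=6\tau_0L .
\end{equation}

\begin{algorithm}[t]
\caption{Sampling algorithm}\label{alg}
\begin{algorithmic}
\Procedure{Repair}{$\tau$}
  \Loop
    \State $x\gets$ a hole that nearly maximizes $u_S$
           (Section~\ref{sec:repair})
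    \State $s\gets$ a particle that nearly minimizes $u_S$
    \State $\tilde\gamma\gets$ the gain of the swap $s\to x$, up to an
           error $1$
    \If{$\tilde\gamma<6\tau L+1$} \Return \EndIf
    \State $S\gets S-s+x$
  \EndLoop
\EndProcedure
\State
\State \emph{A. Initialization}
\State $S\gets$ any configuration
\State \emph{B. Conditioning}
\For{$\tau=4^L,\,4^L/2,\ \dots,\ 2,\,1$} \Call{Repair}{$\tau$} \EndFor
\State \emph{C. Sampling}
\For{$10nL$ rounds}
  \State draw a move of the Gibbs sampler (Section~\ref{sec:gibbs})
  \State compute its gain up to an error $1$, and perform it if the result
         is at least $-K-1$
  \State \Call{Repair}{$\tau_0$}
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

The repairs raise two questions. First, the condition number could grow
during a repair. We bound it by adapting Wilkinson's analysis of complete
pivoting \cite{Wil} (Lemma~\ref{lem:growth}). Second, repairs do not
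preserve $\pi$. We show that a swap of large gain pays for the entropy it
destroys (Lemma~\ref{lem:entropy}), by a coding argument in the spirit of
entropy compression \cite{Mos}.

Several other ingredients are classical: multipole expansions \cite{GR},
positive quadrature rules \cite{Tch}, and swaps that increase a
determinant \cite{GOSTZ}. Weighted Lagrange polynomials are used to study
Coulomb gases in \cite{AR}, and quadtrees are used to draw pivots of
Cauchy-like matrices in \cite{GW}.

Section~\ref{sec:prelim} contains the inequalities that we need.
Section~\ref{sec:disc} proves Theorem~\ref{thm:disc}, in a form that allows
sites to be grouped. Section~\ref{sec:cont} deduces
Theorem~\ref{thm:cont}. Section~\ref{sec:ext} gives two applications and
some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are natural, and $D(c,\rho)$ is the disk with center $c$ and
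radius $\rho$. We fix a discrete instance. Since $L\ge2$, we have
$\log N\le2L$, and $0\le\log|x-y|\le L$ for distinct sites. The
\emph{field} of $S$ at a site $x$ is
\[
  u_S(x)=\sum_{s\in S\setminus\{x\}}\log|x-s|-V(x).
\]
We write
\[
  u^+(S)=\max_{x\notin S}u_S(x),\qquad u^-(S)=\min_{s\in S}u_S(s),\qquad
  g(S)=\log\kappa(S)=u^+(S)-u^-(S).
\]
The gain of a swap is
\begin{equation}\label{eq:gain}
  E(S-s+x)-E(S)=u_S(x)-u_S(s)-\log|x-s| .
\end{equation}
Hence the best gain lies between $g(S)-L$ and $g(S)$. A swap changes the
field by at most $L$ at every site.

\subsection{Quotients of well-conditioned polynomials}

\begin{lemma}\label{lem:quotient}
Let $S,T$ be configurations, and let $z\in\CC$ be at distance at least $1$
from their symmetric difference. Then the rational function
$\varphi=p_S/p_T$ satisfies
\[
  \bigl|\log|\varphi(z)|\bigr|\le\log\bigl(1+n^2\kappa(S)\kappa(T)\bigr).
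\]
\end{lemma}

\begin{proof}
Assume $S\ne T$, and put $\lambda(S,T)=e^{u^+(S)-u^-(T)}$. Both
polynomials are monic of degree $n$, so
\[
  \varphi(z)=1+\sum_{t\in T\setminus S}\frac{c_t}{z-t},\qquad
  |c_t|=\frac{|p_S(t)|}{|p_T'(t)|}=e^{u_S(t)-u_T(t)}\le\lambda(S,T).
\]
The function $\varphi$ vanishes at a point of $S\setminus T$, which is at
distance at least $1$ from every pole. Thus $n\lambda(S,T)\ge1$, and by
symmetry $n\lambda(T,S)\ge1$. Since
$\lambda(S,T)\lambda(T,S)=\kappa(S)\kappa(T)$, we get
$\lambda(S,T)\le n\kappa(S)\kappa(T)$. The expansion now gives
$|\varphi(z)|\le1+n^2\kappa(S)\kappa(T)$. Exchanging $S$ and $T$ bounds
$1/|\varphi(z)|$.
\end{proof}

\subsection{Growth of the condition number}

\begin{lemma}\label{lem:cauchy}
If $S,T$ are configurations with $|T\setminus S|=k$, then
$E(T)-E(S)\le k\,(g(S)+2L)$.
\end{lemma}

\begin{proof}
For a set $Y$, let $I(Y)=\sum_{\{y,y'\}\subset Y}\log|y-y'|$. Let $x$
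range over $T\setminus S$ and $s$ over $S\setminus T$. Expanding the
definitions gives
\[
  E(T)-E(S)=\sum_xu_S(x)-\sum_su_S(s)
  +\Bigl(I(T\setminus S)+I(S\setminus T)-\sum_{x,s}\log|x-s|\Bigr).
\]
By Cauchy's determinant formula, the bracket is
$\log|\det(1/(x-s))|$. The entries of this $k\times k$ matrix have modulus
at most $1$, so the bracket is at most $\log k!\le2kL$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\eta\ge2L$ and $t\ge1$. Suppose that for $0\le j<t$, the
configuration $S_{j+1}$ results from $S_j$ by a swap of gain
$\gamma_j\ge\max(0,\,g(S_j)-\eta)$. Then
$g(S_t)\le g(S_0)+2\eta(2+\log t)$.
\end{lemma}

\begin{proof}
Let $S_{t+1}$ result from $S_t$ by a best swap, of gain
$\gamma_t\ge g(S_t)-L$. Let $\bar\gamma_j$ be the mean of
$\gamma_j,\dots,\gamma_t$. For $j<t$ we have $g(S_j)\ge\gamma_j\ge0$ and
$|S_{t+1}\setminus S_j|\le t-j+1$. Lemma~\ref{lem:cauchy} therefore gives
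\[
  \bar\gamma_j\le g(S_j)+2L\le\gamma_j+2\eta .
\]
It follows that
$(t-j)(\bar\gamma_{j+1}-\bar\gamma_j)=\bar\gamma_j-\gamma_j\le2\eta$.
Dividing by $t-j$ and summing over $j$, we obtain
$\gamma_t=\bar\gamma_t\le\bar\gamma_0+2\eta(1+\log t)$. We conclude with
$\bar\gamma_0\le g(S_0)+\eta$ and $g(S_t)\le\gamma_t+\eta$.
\end{proof}

\subsection{Relative entropy}

A \emph{Gibbs step} picks $s\in S$ uniformly, and replaces it with
$x\in(X\setminus S)\cup\{s\}$, chosen with probability proportional to
$\pi(S-s+x)$. The choice $x=s$ has gain $0$. For a random configuration
$S$, we write $\KL(S)$ for the relative entropy of its law with respect to
$\pi$. Thus $\KL(S)=-\Ent(S)-\mathbb E\log\pi(S)$, where $\Ent$ is the
Shannon entropy.

The next lemma is a direct application of known results.

\begin{lemma}\label{lem:mix}
If $S'$ results from a random configuration $S$ by a Gibbs step, then
$\KL(S')\le(1-1/n)\KL(S)$.
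\end{lemma}

\begin{proof}
For $n=1$ the law of $S'$ is $\pi$. Let $n\ge2$. We use two theorems.

The first is due to Br\"and\'en and Huh \cite{BH}. A homogeneous
multiaffine polynomial of degree $n$ with nonnegative coefficients is
strongly log-concave if its support is the set of bases of a matroid, and
if the Hessian of each partial derivative of order $n-2$ has at most one
positive eigenvalue.

The second is \cite[Lemma~11]{CGM}. If the polynomial
$\sum_S\pi(S)\prod_{s\in S}\xi_s$ is strongly log-concave, then deleting a
uniform element multiplies the relative entropy by at most $1-1/n$. The
insertion that follows is a Markov kernel, so it cannot increase the
relative entropy.

Our support consists of all $n$-subsets, which are the bases of a matroid.
Apart from zero rows and columns, each Hessian has the form
$(v_xv_y|x-y|^\beta)_{x,y}$ with $v_x>0$. For $0<\beta\le2$, Schoenberg
\cite{Sch} proved that $\sum_{x,y}\xi_x\xi_y|x-y|^\beta\le0$ for all real
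$\xi$ with $\sum_x\xi_x=0$. So the Hessian is negative semidefinite on a
hyperplane, and it has at most one positive eigenvalue.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $0<\theta\le1/2$. Let $S'$ result from a random configuration $S$ by a
possibly empty sequence $\sigma$ of swaps, where $(S,\sigma)$ has an
arbitrary joint law. If each swap increases $\log\pi$ by at least
$\log(N^2/\theta)$, then $\KL(S')\le\KL(S)+2\theta$.
\end{lemma}

\begin{proof}
Give each sequence of $r$ pairs of sites the mass
$(1-\theta)(\theta/N^2)^r$. These masses sum to $1$. If $r$ denotes the
length of $\sigma$, which is bounded, Gibbs' inequality yields
\[
  \Ent(\sigma)\le-\log(1-\theta)+\mathbb E[r]\log(N^2/\theta)
  \le2\theta+\mathbb E\bigl[\log\pi(S')-\log\pi(S)\bigr].
\]
The pair $(S',\sigma)$ determines $S$, so
$\Ent(S)\le\Ent(S')+\Ent(\sigma)$. The two inequalities give the claim.
\end{proof}

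\section{Discrete case}\label{sec:disc}

In the continuous case $X$ will be a grid that is too fine to list. We
therefore allow holes to be grouped. Recall $K$ from \eqref{eq:K}, and note
that $\beta K\ge24L$ and $K\ge 12L$.

\begin{definition}\label{def:mesh}
A \emph{mesh of size} $M\ge n$ assigns to each configuration $S$ a
partition of the holes into at most $M$ \emph{tiles}, each containing a
\emph{representative}. For each hole $x$, with representative $y$, we
require:
\begin{enumerate}
\item[(M1)] $1/2\le|x-s|/|y-s|\le2$ for all $s\in S$;
\item[(M2)] either $|u_S(x)-u_S(y)|\le1$, or both $u_S(x)$ and $u_S(y)$
  are at most $u^+(S)-K$.
\end{enumerate}
We also require:
\begin{enumerate}
\item[(M3)] the tiles can be listed in $M\poly(L)$ bit operations. In
  $\poly(L)$ bit operations, one can update the list after a swap, compute
  the cardinality of a tile, or draw a uniform element of a tile.
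\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:mesh}
Given a mesh of size $M$ and some configuration, both tasks of
Theorem~\ref{thm:disc} can be done in $M\poly(L)$ bit operations.
\end{proposition}

The partition into singletons is a mesh of size $N$, so
Proposition~\ref{prop:mesh} implies Theorem~\ref{thm:disc}. We prove the
proposition in the rest of this section.

\subsection{Complexity to evaluate the field}\label{sec:field}

A \emph{cell} of level $j$, for $0\le j\le L$, is one of the dyadic squares
of $2^j\times2^j$ lattice points that partition $B$. A cell of positive
level has four children. For a cell $C$ of side $h=2^j$, let $c_C$ be its
center and let $\rho_C=(3h-1)/2$. Let $3C$ be the union of $C$ and the
eight adjacent squares of the same size. The points of $C$ are within
$(h-1)/\sqrt2$ of $c_C$, and the lattice points outside $3C$ are at
distance at least $(3h+1)/2$ from $c_C$. Hence
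\begin{equation}\label{eq:cell}
  C\subset D(c_C,\rho_C/2),\qquad
  \operatorname{dist}\bigl(D(c_C,\rho_C),\,B\setminus3C\bigr)\ge1 .
\end{equation}
We store only nonempty cells, in a tree with access time $\poly(L)$.

For $x\in B$, let $\mathcal C(x)$ consist of the maximal cells $C$ with
$x\notin3C$, together with the cells of level $0$ adjacent to $x$. These
cells partition $B\setminus\{x\}$. There are $O(1)$ of them per level, and
\begin{equation}\label{eq:far}
  |y-c_C|\le|x-c_C|/2\qquad\text{for }C\in\mathcal C(x),\ y\in C .
\end{equation}

We evaluate the field by multipole expansions \cite{GR}. Fix a precision
$k=\poly(L)$. Each cell stores the exact sums $\sum_{s\in S\cap C}(s-c_C)^j$
for $0\le j\le k+2L+1$. For $C\in\mathcal C(x)$ and $s\in C$,
\[
  \log|x-s|=\log|x-c_C|-\operatorname{Re}\sum_{j\ge1}\frac1j
  \Bigl(\frac{s-c_C}{x-c_C}\Bigr)^j .
\]
By \eqref{eq:far}, truncating these series creates a total error of at most
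$n2^{-k-2L-1}\le2^{-k-1}$. So $u_S(x)$ is obtained to $k$ bits in
$\poly(L)$ bit operations. The sums are built in $n\poly(L)$ bit
operations, and updated after a swap in $\poly(L)$.

\subsection{Piecewise polynomials and quadrature rules}

For a configuration $T$, a real $\alpha$ and a function $w\ge0$ on $X$, put
\[
  W_C(T,w)=\sum_{x\in C\cap X}w(x)\,e^{\alpha u_T(x)} .
\]

\begin{proposition}\label{prop:sums}
Let $\alpha$ be a rational of bit size $O(L)$ with $|\alpha|\le2$, and let
$G\ge0$ be such that $H=|\alpha|(2G+5L)$ is $O(L^2)$. Let
$\varepsilon=2^{-O(L)}$. Suppose that $S$ and
$w:X\to\{0,1,\dots,4^L\}$ change over time, and that $g(S)\le G$ always
holds. There is a deterministic structure with the following costs in bit
operations.
\begin{itemize}
\item Building it costs $(n+|\operatorname{supp}w|)\poly(L)$.
\item A swap, together with $\poly(L)$ changes of values of $w$, costs
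  $\poly(L)$.
\item For any cell $C$, deciding whether $W_C(S,w)=0$, and otherwise
  computing $\log W_C(S,w)$ up to $\varepsilon$, costs $\poly(L)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\zeta=\varepsilon/(cL)$ for a large constant $c$. We write
$v\approx v'$ when $|\log(v/v')|=O(\zeta)$, with an absolute implied
constant. Choose $P=O(L^2)$ with $2^{1-P}e^H\le\zeta$. Let $J=O(P^2)$ be
the dimension of the space $\Pi$ of real polynomials of degree less than
$2P$ in $\operatorname{Re}z$ and $\operatorname{Im}z$.

\emph{The invariant.} Call a configuration $T$ \emph{compatible} with $C$
if $g(T)\le G$ and $T\cap3C=S\cap3C$. Each cell $C$ that meets
$\operatorname{supp}w$ stores a \emph{rule}, which is a function $w_C\ge0$
supported on at most $J$ sites of $C$. If $C$ has level $j$, we require
\begin{equation}\label{eq:inv}
  \Bigl|\log\frac{W_C(T,w_C)}{W_C(T,w)}\Bigr|\le(j+1)\,O(\zeta)
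  \qquad\text{for \emph{every} $T$ compatible with $C$.}
\end{equation}
The current configuration is compatible with every cell. A query is
therefore answered by evaluating $u_S$ at the nodes of $w_C$.

Property \eqref{eq:inv} depends only on $S\cap3C$ and on the restriction of
$w$ to $C$. So a swap can invalidate at most $18$ rules per level, and a
change of one value of $w$ at most one rule per level. We recompute these
rules from the lowest level upward. The initial construction proceeds in the
same way. At level $0$ we take $w_C=w$ on $C$. It remains to compute one rule
from those of the children in $\poly(L)$ bit operations.

\emph{Construction of a rule.} Let $v$ be the sum of the rules of the
children of $C$. It has at most $4J$ nodes. A configuration compatible with
$C$ is compatible with its children. It thus suffices to find $w_C$ with at
most $J$ nodes such that $W_C(T,w_C)\approx W_C(T,v)$ for every $T$
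compatible with $C$.

Put $\omega(x)=v(x)e^{\alpha u_S(x)}/\Omega$, where $\log\Omega$ is an
integer chosen so that $1\le\max\omega\le e^3$. On the nodes of $v$,
compute dyadic numbers $\tilde\omega(x)\ge0$ with
\begin{equation}\label{eq:round}
  \sum_x|\tilde\omega(x)-\omega(x)|\le\zeta e^{-2H}.
\end{equation}
By Carath\'eodory's theorem, there is $\omega'\ge0$, supported on at most
$J$ of these nodes, such that $\sum\omega'f=\sum\tilde\omega f$ for all
$f\in\Pi$. It is a basic feasible solution of a rational linear system of
bit size $\poly(L)$, so it can be computed exactly in $\poly(L)$ bit
operations. We define
\[
  w_C(x)\approx\Omega\,\omega'(x)\,e^{-\alpha u_S(x)},
\]
by storing the logarithm of each nonzero value up to an error $\zeta$. The
magnitude of these logarithms grows by at most an additive $2^{O(L)}$ per
level, so they have $O(L)$ bits.

\emph{Accuracy of the rule.} Let $T$ be compatible with $C$. By
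\eqref{eq:cell}, the quotient $p_T/p_S$ has no zero or pole in
$D(c_C,\rho_C)$. Let $F$ be an analytic branch of $(p_T/p_S)^{\alpha/2}$ on
this disk. At the sites of $C$ we have $|F|^2=e^{\alpha(u_T-u_S)}$. Since
$\log(1+n^2e^{2G})\le2G+5L$, Lemma~\ref{lem:quotient} gives
\[
  e^{-H}\le|F|^2\le e^H\qquad\text{on }D(c_C,\rho_C).
\]
Let $F_P$ be the Taylor polynomial of $F$ at $c_C$ of degree $P-1$. By
Cauchy's estimates, on $D(c_C,\rho_C/2)$ we have
$|F-F_P|\le2^{1-P}e^{H/2}\le\zeta|F|$. Moreover $|F_P|^2\in\Pi$. All the
weights are nonnegative, so
\[
  \frac{W_C(T,w_C)}\Omega\approx\sum\omega'|F|^2
  \approx\sum\omega'|F_P|^2=\sum\tilde\omega|F_P|^2
  \approx\sum\tilde\omega|F|^2\approx\sum\omega|F|^2
  =\frac{W_C(T,v)}\Omega .
\]
In the last approximation, the difference is at most $\zeta e^{-H}$ by
\eqref{eq:round}, whereas $\sum\omega|F|^2\ge e^{-H}$.
\end{proof}

At scale $\tau$, the algorithm maintains the first two structures of
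Table~\ref{tab}, with $G=G_\tau=200\tau L^2$. They are rebuilt whenever
$\tau$ changes. In Step~C, where $\tau=\tau_0$ is constant, it also
maintains the third. In all cases $H=O(L^2)$. By (M3), a swap costs
$\poly(L)$ bit operations, provided that the new configuration satisfies
$g\le G_\tau$.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|}
\hline
$\alpha$ & Weight $w$ & Purpose\\
\hline
$1/\tau$ & $1$ on each representative & finding a hole of large field\\
$-1/\tau$ & $1$ on each particle & finding a particle of small field\\
$\beta$ & on each representative, the size of its tile & drawing a Gibbs move\\
\hline
\end{tabular}
\caption{The three instances of Proposition~\ref{prop:sums}.}\label{tab}
\end{table}

\subsection{Bound on the condition number}\label{sec:repair}

To choose $x$ in \textsc{Repair}$(\tau)$, we start at the cell $B$ in the
first structure, and we repeatedly move to the child with the largest
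estimated sum. This child carries at least $1/8$ of the sum of its parent.
By (M2), some representative has field at least $u^+(S)-1$. So we reach a
hole $x$ with $u_S(x)\ge u^+(S)-1-\tau L\log8$. The second structure gives
in the same way a particle $s$ with $u_S(s)\le u^-(S)+\tau L\log8$. By
\eqref{eq:gain}, the gain $\gamma$ of this swap satisfies
\begin{equation}\label{eq:pivot}
  \gamma\ge g(S)-1-2\tau L\log8-L\ge g(S)-6\tau L .
\end{equation}

\begin{lemma}\label{lem:repair}
Let $\tau\ge1$, and start \textsc{Repair}$(\tau)$ at a configuration with
$g\le100\tau L$. Then it performs at most $17n$ swaps, each of gain at
least $6\tau L$. Every configuration that it visits has $g\le G_\tau$, and
the last one has $g\le18\tau L$.
\end{lemma}

\begin{proof}
Let $S_0,S_1,\dots$ be the configurations visited. Suppose that
$g(S_j)\le G_\tau$ for all $j<t$. Then the structures were correct when the
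first $t$ swaps were chosen, so these swaps satisfy \eqref{eq:pivot}. The
test on $\tilde\gamma$ ensures that their gains are at least $6\tau L$.
Lemma~\ref{lem:cauchy} gives $6\tau Lt\le n(100\tau L+2L)$, so $t\le17n$.
Lemma~\ref{lem:growth} with $\eta=6\tau L$ then gives
\[
  g(S_t)\le100\tau L+12\tau L(5+2L)\le G_\tau ,
\]
which completes the induction. When the procedure stops, we have
$\gamma<6\tau L+2$. By \eqref{eq:pivot}, $g<12\tau L+2\le18\tau L$.
\end{proof}

Every configuration has $g\le nL+2^{L+1}\le100\cdot4^LL$, so
Lemma~\ref{lem:repair} applies to the first call of Step~B. Each call
leaves $g\le18\tau L\le100(\tau/2)L$, so it applies to the next call too.
There are $2L+1$ calls, each of cost $M\poly(L)$, and the last one leaves
$g\le18L$. This proves Proposition~\ref{prop:mesh} for task~(a).

\subsection{Complexity of a Gibbs step}\label{sec:gibbs}

\begin{lemma}\label{lem:step}
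Suppose that $g(S)\le18\tau_0L$. The random move of Step~C can be
implemented in $\poly(L)$ bit operations, so that its result $S'$ is within
total variation distance $2^{-10L}$ of the result of a Gibbs step. Its gain
is at least $-K-2$, and any move with such a gain leads to
$g(S')\le100\tau_0L$.
\end{lemma}

\begin{proof}
Draw $s\in S$. By \eqref{eq:gain}, we must draw $x$ with probability
$f(x)/Z$, where
\[
  f(s)=e^{\beta u_S(s)},\qquad
  f(x)=e^{\beta u_S(x)}|x-s|^{-\beta}\ \text{ for a hole }x,\qquad
  Z=\sum f .
\]
We use rejection sampling. Let $q(s)=f(s)$. For a hole $x$ whose
representative $y$ lies in the cell $C\in\mathcal C(s)$, let
$q(x)=e^{\beta u_S(y)}|c_C-s|^{-\beta}$. The holes attached to $C$ have
total $q$-mass $W_C(S,w)|c_C-s|^{-\beta}$, which the third structure
provides. To draw from $q$, we choose $s$ or one of the $O(L)$ cells
according to these masses. From a cell we descend to a representative,
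choosing each child in proportion to its sum, and we take a uniform element
$x$ of its tile. We accept $x$ with probability $\min(1,f(x)/(120q(x)))$.

By (M1) and \eqref{eq:far}, we have $1/4\le|x-s|/|c_C-s|\le3$. Since
$(4e)^2<120$, the first alternative of (M2) implies
$1/120\le f(x)/q(x)\le120$. For the remaining holes, both $f$ and $q$ are
at most $e^{\beta(u^+(S)-K)}$. As $Z\ge e^{\beta(u^+(S)-L)}$, these holes
have total mass at most
\[
  Ne^{-\beta(K-L)}Z\le e^{-20L}Z
\]
for $f$ and for $q$. The accepted law is proportional to $\min(f,120q)$, so
it is within $e^{-20L}$ of $f/Z$. A trial succeeds with probability at
least $(1-e^{-20L})/(120\cdot121)$. We stop after $O(L)$ trials, enough for
a failure probability at most $2^{-20L}$, and take $x=s$ on failure.

The procedure makes $O(L^2)$ random choices. With $\varepsilon=2^{-O(L)}$
small enough, implementing them with finite precision adds an error of at
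most $2^{-20L}$. The test on the gain refuses only moves with
$f(x)<e^{-\beta K}f(s)$, whose total probability under $f/Z$ is at most
$Ne^{-\beta K}\le e^{-22L}$. These errors sum to less than $2^{-10L}$.

A move that passes the test has gain at least $-K-2$. For a swap with such
a gain, \eqref{eq:gain} gives $u_S(x)\ge u_S(s)-K-2$. Hence the new hole
has $u_S(s)\le u^+(S)+K+2$, and the new particle has
$u_S(x)\ge u^-(S)-K-2$. The fields change by at most $L$, so
$g(S')\le g(S)+2(K+2)+2L\le100\tau_0L$.
\end{proof}

\subsection{Approximation properties}

We now prove Proposition~\ref{prop:mesh} for task~(b). Let $t=10nL$, and
let $S_0$ be the configuration produced by Step~B. By
Lemma~\ref{lem:cauchy},
\begin{equation}\label{eq:deficit}
  \max_TE(T)-E(S_0)\le20nL .
\end{equation}

\emph{Cost.} By Lemmas~\ref{lem:repair} and~\ref{lem:step}, each round of
Step~C starts with $g\le18\tau_0L$ and stays within $g\le G_{\tau_0}$. This
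holds on every execution, so the structures are always correct. A random
move lowers $E$ by at most $K+2$, and a repair swap raises it by at least
$K$. By \eqref{eq:deficit}, the total number of repair swaps in Step~C is
at most $(20nL+t(K+2))/K=O(nL)$. The total cost is therefore $M\poly(L)$.

\emph{Law of the output.} Consider an ideal process that starts at $S_0$,
makes exact Gibbs steps, and runs the same deterministic repairs. If one of
its Gibbs steps has gain less than $-K-2$, it makes no repairs from then
on. By Lemma~\ref{lem:step}, it can be coupled with the algorithm so that
they differ with probability at most $t2^{-10L}\le2^{-L-1}$.

Let $S_j$ be the state of the ideal process after $j$ rounds, and let
$\theta=2^{-4L-3}$. A repair swap raises $\log\pi$ by at least
$\beta K\ge24L\ge\log(N^2/\theta)$. The repairs depend on the history
through the stored rules, which Lemma~\ref{lem:entropy} allows. Together
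with Lemma~\ref{lem:mix}, it gives
\[
  \KL(S_{j+1})\le(1-1/n)\KL(S_j)+2\theta .
\]
By \eqref{eq:deficit}, $\KL(S_0)=-\log\pi(S_0)\le n\log N+20\beta nL\le42nL$.
Using $n\le4^L$, we obtain
\[
  \KL(S_t)\le42nL\,e^{-10L}+2\theta n\le2^{-2L-1}.
\]
By Pinsker's inequality, the law of $S_t$ is within $2^{-L-1}$ of $\pi$. So
the output is within $2^{-L}$ of $\pi$. This completes the proofs of
Proposition~\ref{prop:mesh} and Theorem~\ref{thm:disc}. \qed

\section{Continuous case}\label{sec:cont}

Let $d\in\{1,2\}$ be the real dimension of $\KK$, let $V=nQ$, and let
$m'=m+\lceil\log n\rceil$. Implied constants may depend on $\beta$ and $Q$.
Let $R$ be the least power of two with $R^a\ge cm'$, where $c$ is a large
constant. We may assume that $R\ge4$ and that
\begin{equation}\label{eq:R}
  Q(z)-\log(3|z|)-\max_{[-1,1]}Q\ \ge\ |z|^a/2\qquad\text{for }|z|\ge R/2 .
\end{equation}
Choose an integer $\Lambda\ge n$, with $\Lambda=O(nR^{A+2})$, that bounds
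$|V|$, $|\nabla V|$ and $\|\nabla^2V\|$ on $\KK\cap D(0,3R)$. Let $r$ be the
largest power of two such that
\[
  r\le\Lambda^{-1/2}\ \text{ if }\KK=\CC,\qquad
  r\le1/(20\Lambda)\ \text{ if }\KK=\RR .
\]
In both cases $(R/r)^d=n\poly(m')$.

\subsection{Bound on the derivative}

\begin{lemma}\label{lem:local}
Let $q\ne0$ be a polynomial of degree at most $n$. Put $U=\log|q|-V$ on
$\KK$, and $U^*=\sup U$.
\begin{enumerate}
\item[(i)] For $|z|\ge R/2$ we have $U(z)\le U^*-|z|^a/2$. The supremum is
  attained at a point $z^*$ with $|z^*|\le R/2$.
\item[(ii)] We have $U\ge U^*-1$ on $\KK\cap D(z^*,r/10)$.
\item[(iii)] If $z_0\in\KK$, $|z_0|\le2R$, $0<\rho\le r$ and $q$ has no
  root in the open disk $D(z_0,\rho)$, then
  $|\nabla U(z_0)|\le2\,(U^*+1-U(z_0))/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Bernstein--Walsh inequality for an interval implies
\begin{equation}\label{eq:BW}
  |q(z)|\le(2|z|+1)^n\max_{[-1,1]}|q|\qquad(z\in\CC).
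\end{equation}
With \eqref{eq:R}, this gives $U(z)\le\max_{[-1,1]}U-n|z|^a/2$ for
$|z|\ge R/2$, which proves (i).

Fix $z_0\in\KK$ with $|z_0|\le2R$. Let $\ell$ be a complex affine function
whose real part on $\KK$ is the first-order Taylor polynomial of $V$ at
$z_0$. If $\KK=\RR$, we take $\ell$ with real coefficients. Then
\begin{equation}\label{eq:taylor}
  |V(z)-\operatorname{Re}\ell(z)|\le\Lambda|z-z_0|^2/2
  \qquad\text{on }\KK\cap D(z_0,1).
\end{equation}
We claim that the entire function $F=qe^{-\ell}$ satisfies
\begin{equation}\label{eq:F}
  \log|F|\le U^*+1/2\qquad\text{on the complex disk }D(z_0,r).
\end{equation}
For $\KK=\CC$ this follows from \eqref{eq:taylor}. For $\KK=\RR$, let
$F_1(z)=F(z)e^{-\Lambda(z-z_0)^2/2}$. By \eqref{eq:taylor}, we have
$\log|F_1|\le U^*$ on $[z_0-1,z_0+1]$. On the circle $|z-z_0|=1$, the
translate of \eqref{eq:BW} gives $\log|q|\le n\log3+U^*+V(z_0)+\Lambda$.
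Since $\operatorname{Re}\ell\ge V(z_0)-\Lambda$ there, we get
$\log|F_1|\le U^*+4\Lambda$ on this circle. In either half-disk, the
harmonic measure of the semicircle at a point $z$ is at most
$\frac4\pi\arctan|z-z_0|\le2|z-z_0|$. By the maximum principle,
$\log|F|\le U^*+8\Lambda r+\Lambda r^2/2$ on $D(z_0,r)$. This proves
\eqref{eq:F}.

For (ii), take $z_0=z^*$, so that $|F(z^*)|=e^{U^*}$. If $|z-z^*|\le r/10$,
the Schwarz lemma and \eqref{eq:F} give
$|F(z)-F(z^*)|\le2e^{U^*+1/2}/10\le e^{U^*}/3$. By \eqref{eq:taylor}, we get
$U(z)\ge U^*-\log(3/2)-1/200\ge U^*-1$.

For (iii), the function $\psi=U^*+1-\log|F|$ is positive and harmonic on
$D(z_0,\rho)$. Harnack's inequality gives
$|\nabla\psi(z_0)|\le2\psi(z_0)/\rho$. Along $\KK$, the functions $\psi$
and $U^*+1-U$ agree to first order at $z_0$.
\end{proof}

\subsection{Approximation properties}

Let $\mu$ be the law \eqref{eq:gas}. Let $\Delta=[-R,R)^d\subset\KK$, and
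let $\mu_\Delta$ be $\mu$ conditioned on $\Delta^n$.

Given all the particles but one, the remaining particle has density
proportional to $e^{\beta U}$, where the roots of $q$ are the given
particles. By Lemma~\ref{lem:local}(ii), the normalizing integral is at
least a constant times $r^de^{\beta U^*}$. By Lemma~\ref{lem:local}(i), the
probability that some particle lies outside $\Delta$ is then
\[
  O\bigl(nr^{-d}e^{-\beta R^a/4}\bigr)
  =O\bigl(n^2R^{A+2}e^{-\beta R^a/4}\bigr).
\]
For $c$ large enough, $\mu_\Delta$ is thus within $2^{-m-1}$ of $\mu$.

Let $\delta\le\min(2^{-m},r^2/10^4)$ be a power of two, and let
$X=\Delta\cap\delta\mathbb Z[i]$. After a translation and a dilation by
$1/\delta$, the set $X$ with the potential $V$ is a discrete instance,
provided that $2^L\ge\max(2R/\delta,\Lambda)$. This change of coordinates
does not affect $\pi$, and it shifts the fields of all the holes by the same
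constant. Let $\mu'$ be the law obtained by drawing from $\pi$, ordering the
points at random, and adding to each an independent uniform element of
$[0,\delta)^d$.

\begin{lemma}\label{lem:grid}
The total variation distance between $\mu'$ and $\mu_\Delta$ is
$O(n^2\sqrt\delta/r+n\Lambda\delta)$.
\end{lemma}

\begin{proof}
Extend $E$ to $n$-tuples, with value $-\infty$ if two entries coincide. On
$\Delta^n$, the densities of $\mu_\Delta$ and $\mu'$ are proportional to
$e^{\beta E(z)}$ and $e^{\beta E(\lfloor z\rfloor)}$, where
$\lfloor z\rfloor$ denotes rounding down to the grid. By
Lemma~\ref{lem:local}(ii), under either law, the conditional density of one
particle given the others is $O(r^{-d})$. So under either law, two particles
lie within distance $\sqrt\delta$ with probability
$O(n^2(\sqrt\delta/r)^d)=O(n^2\sqrt\delta/r)$.

Outside this event, we have
$|E(z)-E(\lfloor z\rfloor)|=O(n^2\sqrt\delta+n\Lambda\delta)$. The two laws
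conditioned on its complement are therefore at distance
$O(n^2\sqrt\delta+n\Lambda\delta)$.
\end{proof}

We fix $\delta=2^{-O(m')}$ so that this distance is at most $2^{-m-2}$. We
then fix $L=O(m')$ with $L\ge m+3$ and $2^L\ge\max(2R/\delta,\Lambda)$.

\subsection{Construction of the mesh}

\begin{lemma}\label{lem:mesh}
This discrete instance has a mesh of size $n\poly(m')$.
\end{lemma}

\begin{proof}
Let $k=6(K+2)$. We measure sides of cells in grid units, and distances in
the original coordinates. Call a cell of side $h\ge2$ \emph{split} if
$kh\delta>r$, or if a particle lies in the block of $(2k+1)^2$ squares of
side $h$ centered on it. Cells of side $1$ are not split. The cell $B$ is
split, and so is the parent of any split cell. The tiles are the nonempty
sets $(C\cap X)\setminus S$, where $C$ is not split and its parent is. The
representative of a tile is its first site.

Properties (M1) and (M2) are clear for singletons. A tile from a cell of
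side $h\ge2$ has diameter at most $\sqrt2h\delta$. Its convex hull is at
distance at least $kh\delta$ from the particles, which gives (M1).

For (M2), apply Lemma~\ref{lem:local} to the monic polynomial whose roots
are the particles. Up to the common shift, the field of a hole is $U$. By
part (ii), some hole has $U\ge U^*-1$. Put $\Psi=U^*+1-U\ge1$. Part (iii),
with $\rho=kh\delta\le r$, gives $|\nabla\log\Psi|\le2/(kh\delta)$ on the
convex hull of the tile. Hence $|\log\Psi(x)-\log\Psi(y)|\le3/k$ for any two
sites $x,y$ of the tile. If the second alternative of (M2) fails, then
$\min(\Psi(x),\Psi(y))\le K+2$, and
\[
  |U(x)-U(y)|\le(e^{3/k}-1)(K+2)\le6(K+2)/k=1 .
\]

Among the cells that meet $X$, the first criterion splits
$O(L+(kR/r)^d)$ cells, and the second splits $O(nk^2L)$. So there are
$n\poly(m')$ tiles, and they are listed by descending from $B$. We keep a
counter of the particles in each nonempty block. A swap changes $O(k^2L)$
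counters, and therefore $O(k^2L)$ tiles. Each tile is a square or a row of
sites whose side is a power of two, so it is easy to count and to sample.
This proves (M3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By Lemma~\ref{lem:mesh} and Proposition~\ref{prop:mesh}, we can draw from
$\pi$ with error $2^{-L}\le2^{-m-3}$ in $n\poly(m')$ bit operations. We
order the points at random, with an error of at most $2^{-m-3}$, and round
them down to multiples of $2^{-m}$. Since $2^{-m}$ is a multiple of
$\delta$, this rounding erases the uniform offsets in the definition of
$\mu'$. The total error is at most
$2^{-m-1}+2^{-m-2}+2\cdot2^{-m-3}=2^{-m}$.
\end{proof}

\section{Extensions and open questions}\label{sec:ext}

\subsection{Interpolation nodes}

Theorem~\ref{thm:disc}(a) selects stable interpolation nodes in an
arbitrary weighted planar set.

\begin{corollary}
Given a discrete instance with $L=O(\log N)$, one can compute
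deterministically, in $N\poly(\log N)$ bit operations, a set $S$ of $n$
sites such that every polynomial $q$ of degree less than $n$ satisfies
\[
  \max_X|q|e^{-V}\le N^{O(1)}\max_S|q|e^{-V}.
\]
\end{corollary}

\begin{proof}
At a hole $x$, Lagrange's formula reads
$q(x)=\sum_{s\in S}q(s)\,p_S(x)/((x-s)p_S'(s))$. Since $|x-s|\ge1$, we get
$|q(x)|e^{-V(x)}\le n\kappa(S)\max_S|q|e^{-V}$, with
$\kappa(S)\le e^{18L}$.
\end{proof}

\subsection{Random partitions}

The Poissonized Plancherel measure with parameter $\vartheta$ gives a
partition $\lambda$ the mass
$e^{-\vartheta}\vartheta^{|\lambda|}(\dim\lambda/|\lambda|!)^2$. It is the
law of the Robinson--Schensted shape of a uniform permutation whose length
is Poisson with mean $\vartheta$. It can be sampled in much less time than
is needed to write this permutation.

\begin{corollary}
For integers $\vartheta,m\ge1$, this measure can be sampled within total
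variation distance $2^{-m}$ in $\sqrt\vartheta\,\poly(m+\log\vartheta)$ bit
operations.
\end{corollary}

\begin{proof}
Let $n=\lceil6\sqrt\vartheta\rceil+m$. The expected number of increasing
subsequences of length $n$ is $\vartheta^n/n!^2\le4^{-n}$, and the same
holds for decreasing ones. So $\lambda$ fits in an $n\times n$ square,
except with probability at most $2^{-m-1}$. In that case, put
$x_j=\lambda_j+n-j$ for $1\le j\le n$. Frobenius' formula states that
$\dim\lambda/|\lambda|!=\prod_{j<k}(x_j-x_k)/\prod_jx_j!$. The conditional
law of $\{x_1,\dots,x_n\}$ is therefore $\pi$, with $X=\{0,\dots,2n-1\}$,
$\beta=2$ and $V(x)=\log x!-\frac x2\log\vartheta$. We tabulate $V$ to
$\poly(L)$ bits by prefix sums, and apply Theorem~\ref{thm:disc}(b) with a
large enough $L=O(m+\log\vartheta)$.
\end{proof}

\subsection{Lower temperatures}

The assumption $\beta\le2$ is essential only in Lemma~\ref{lem:mix}.
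Elsewhere it affects only constants. The proof of that lemma does not
extend: on the four corners of a unit square, the matrix $(|x-y|^\beta)$
has the eigenvalues $2^{\beta/2}\pm2$, which are both positive when
$\beta>2$. We do not know whether Theorem~\ref{thm:cont} holds for
$\beta>2$, even for the quadratic potential in the plane.

\subsection{Practical efficiency}

Our rules have up to $O(L^4)$ nodes, and we have not implemented the
algorithm. The degree $O(L^2)$ comes from the worst-case bound of
Lemma~\ref{lem:growth}. It would be useful to know whether degree $O(L)$
suffices, and whether the Gibbs sampler started at a well-conditioned
configuration remains well-conditioned without any repair.

\end{document}
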